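# A Telescoping Proof That a Cascaded Network of Threshold Logic Units Has a Two-Layer Equivalent

Claude

*Autonomous unpublished manuscript*

A short proof is given of Takiyama's theorem that every cascaded network of $K$ threshold logic units has an equivalent two-layer network of $2K$ units, with explicit parameters. Each unit after the initial one satisfies the equation of a binary adder, and the theorem follows on summing these equations. The inputs and all parameters of the cascade may be arbitrary real numbers.

## I. INTRODUCTION

Threshold logic units (TLU) can be connected in series, as in the cascaded network, or in parallel, as in the two-layer network. Takiyama (1980) showed that $K$ units in series can always be replaced by $2K$ units in two layers. His proof takes the connecting weights to be positive and partitions the input space into $2K$ regions. On each region it follows the signal through the cascade, determines the possible outputs of the new first layer, and compares their weighted sums. In later terminology, it writes the cascade as a linear decision list, and then weights the tests so that the first decisive one prevails. Such lists have been studied by Turán and Vatan (1997), Anthony (2004) and Dahiya et al. (2023). The route through decision lists is the simplest earlier one known to us.

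In this paper the theorem is obtained from one identity for a single unit and one telescoping sum. We do not normalize signs, partition the input space, or find the unit which decides the output. The first layer is Takiyama's, and he too used powers of two in the second layer, although our weights differ from his. We also borrow the classical fact that a carry in binary addition is a threshold function of the digits added (see Beiu et al., 1994; Chen et al., 2015). Our contribution is to observe that an arbitrary cascade satisfies the equations of an adder, so that summing them proves the whole theorem. No outside result is needed in the proofs.

## II. THE CASCADED NETWORK AND AN IDENTITY FOR ONE UNIT

Put $\Theta[p]=1$ for $p>0$ and $\Theta[p]=-1$ for $p\le 0$. A cascaded network of $K\ge1$ units has parameters $b_j\in R^n$, $b_{j0}\in R$ $(j=1,\dots,K)$ and connecting weights $c_2,\dots,c_K\in R$. For an input $x\in R^n$, write $u_j=b_j\cdot x+b_{j0}$. The outputs of the units are

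$$y_K=\Theta[u_K],\qquad y_j=\Theta[u_j+c_{j+1}y_{j+1}],\quad j=1,\dots,K-1, \tag{1}$$

and $y_1$ is the output of the network.

LEMMA. *For all real $u,c$ and all $y\in\{-1,1\}$,*

$$\Theta[u-c]+\Theta[u+c]-2\,\Theta[u+cy]+\Theta[c]\,y=\pm1. \tag{2}$$

*Proof.* The number $u+cy$ is one of $u-c$ and $u+c$. If $\Theta[u-c]=\Theta[u+c]$, the first three terms therefore cancel, leaving $\Theta[c]y$. Otherwise the first two terms cancel, and $u+cy$ is positive exactly when it is the larger of the two numbers, that is, when $y=\Theta[c]$. Then $\Theta[u+cy]=\Theta[c]y$, and the left side is $-\Theta[c]y$. ∎

## III. TRANSFORMATION TO TWO LAYERS BY SUMMATION

A two-layer network of $L+1$ units has $L$ units which receive $x$, and one unit which receives only their outputs. Its output is $\Theta[\tilde g(x)]$, where

$$\tilde g(x)=\sum_{m=1}^{L}d_m\,\Theta[a_m\cdot x+a_{m0}]+d_0. \tag{3}$$

Two networks are *equivalent* if their outputs agree at every $x\in R^n$.

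THEOREM (Takiyama, 1980). *Every cascaded network of $K$ units has an equivalent two-layer network of $2K$ units, whose parameters are given explicitly by those of the cascade.*

*Proof.* Put

$$w_1=2^{K-1},\qquad w_{j+1}=\tfrac12\,\Theta[c_{j+1}]\,w_j,\quad j=1,\dots,K-1, \tag{4}$$

$$\tilde g(x)=\sum_{j=1}^{K-1}\frac{w_j}{2}\Bigl(\Theta[u_j-c_{j+1}]+\Theta[u_j+c_{j+1}]\Bigr)+w_K\,\Theta[u_K]. \tag{5}$$

This has the form (3) with $L=2K-1$. By (1) and the lemma, the $j$th term of the sum equals $w_jy_j-w_{j+1}y_{j+1}\pm w_j/2$. The final term of (5) is $w_Ky_K$. Hence (5) telescopes to

$$\tilde g(x)=2^{K-1}y_1+\sum_{j=1}^{K-1}\pm\,2^{K-1-j}. \tag{6}$$

The last sum has absolute value less than $2^{K-1}$, so $\Theta[\tilde g(x)]=y_1$. ∎

The proof covers negative and zero connecting weights, as well as inputs lying exactly on a threshold.

To see where it comes from, let all $c_j$ be positive and read $-1,1$ as the digits $0,1$. Then (2) says that two digits plus an incoming carry $y_{j+1}$ equal twice the outgoing carry $y_j$ plus a sum digit. Thus the first layer supplies two binary numbers and an initial carry. The cascade decides whether their sum overflows by passing the carries along, while the two-layer network decides it from the size of the sum.

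## IV. SHARPNESS OF THE TRANSFORMATION

This section is not needed for the theorem. The network (5) has $d_0=0$ and integer weights with $\sum_{m=1}^L|d_m|=2^K-1$, compared with $2^{2K-1}-1$ in Takiyama's construction. We show that neither this total nor the number of units can be lowered in general, in the following sense. Both arguments are of a standard kind: only the first layer creates discontinuities (cf. Kong et al., 2025), and a carry forces weights to double (cf. Chen et al., 2015).

PROPOSITION. *Let $n=K$, $u_j=x_j$, and all $c_j=1$. A two-layer network equivalent to this cascade on $R^K$ has at least $2K$ units. If it has exactly $2K$ units and $d_1,\dots,d_L$ are integers, then $\sum_{m=1}^L|d_m|\ge 2^K-1$.*

*Proof.* For $j<K$, the output $y_j$ is $1$ if $x_j>1$, is $-1$ if $x_j<-1$, and is $y_{j+1}$ if $|x_j|<1$. Vary one coordinate while the others stay in $(-1,1)$. Then $y_1$ changes across $x_K=0$. For $j<K$, it also changes across $x_j=1$ when $x_K<0$, and across $x_j=-1$ when $x_K>0$. Thus $y_1$ is discontinuous on a nonempty open piece of each of $2K-1$ hyperplanes.

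The function (3) is locally constant off the hyperplanes of its nonconstant first-layer units, and an open piece of a hyperplane cannot be covered by finitely many other hyperplanes. Each of our $2K-1$ hyperplanes is therefore that of a first-layer unit, so $L\ge 2K-1$.

If $L=2K-1$, then off these hyperplanes

$$\tilde g(x)=\sum_{j=1}^{K-1}\bigl(\alpha_j\Theta[x_j-1]+\beta_j\Theta[x_j+1]\bigr)+\gamma\,\Theta[x_K]+d_0, \tag{7}$$

where the $\alpha_j,\beta_j,\gamma$ are the $d_m$ up to order and sign. Since the output changes across $x_K=0$, we have $\gamma\ne0$. For $j<K$, let $P=(0,\dots,0,2,-2,\dots,-2)$, with the entry $2$ in position $j$, and let $Q=(0,\dots,0,-2)$. The output is $1$ at $P$ and $-Q$, and it is $-1$ at $Q$ and $-P$. The inequalities $\tilde g(P)>\tilde g(Q)$ and $\tilde g(-Q)>\tilde g(-P)$ give

$$\alpha_j>\sum_{j<i<K}\beta_i,\qquad \beta_j>\sum_{j<i<K}\alpha_i. \tag{8}$$

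For integer weights, downward induction on $j$ yields $\alpha_j,\beta_j\ge2^{K-1-j}$. Together with $|\gamma|\ge1$, these bounds add up to $2^K-1$. ∎

## V. CONCLUSIONS

Up to signs, a cascaded TLU network is the carry chain of a binary adder. Summing the equations of that adder gives Takiyama's theorem, with explicit parameters, for every cascade. For arbitrary input dimension the count of $2K$ units is best possible in the worst case. Among networks of that size with integer second-layer weights, so is the total weight $2^K-1$.
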